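\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Opt}{Opt}

\title{Sunflowers Determine the Limit of\\ Iterative Self-Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can be improved by repeatedly sampling answers, keeping those that a verifier accepts, and refitting. General guarantees for this loop assume that the model already solves most questions with noticeable probability, so they do not say how far iteration can carry it. We determine this limit, up to polynomial factors, for every finite model class and every question distribution. The only obstruction is a \emph{sunflower}: a family of plausible verifiers that share a kernel of accepted answers and rarely accept any other given answer. No algorithm can guarantee much more reward than the mass of the questions that the kernel solves. Conversely, a loop that samples only from its current model and discards every rejected answer reaches this ceiling. It needs no coverage assumption, allows any number of correct answers per question, and tolerates a slightly misspecified class. When correct answers are unique, maximum likelihood suffices if ties are broken toward more distinct answers. In that case, any maximum-likelihood loop that has enough budget and stops short of the ceiling is overconfident in a measurable sense. An easy-to-hard curriculum can then save an exponential factor over a fixed mixture of two tasks, but only when training on the mixture makes the model overconfident.
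\end{abstract}

\section{Introduction}

Many reasoning models are trained on their own output. The model attempts a batch of questions, a verifier marks the correct attempts, the model is fine-tuned on those, and the cycle repeats \citep{zelikman,singh}. The hope is that solving easy questions brings harder ones within reach. In practice the gains level off, and it is debated whether training with a verifier reaches questions that the base model could not already solve by repeated sampling \citep{yue}.

\citet{liu} ask when multi-step self-improvement occurs and when an easy-to-hard schedule is useful. They model a round as maximum likelihood over a finite class and obtain a recursion for a lower bound on the reward. Their analysis assumes that every iterate solves all but a $\gamma$ fraction of the questions with probability comparable to its average reward. The resulting bound saturates below $1-\gamma$, and schedules are compared through such lower bounds. Questions that are initially out of reach are the main reason to iterate, and they are all absorbed into $\gamma$. Two problems therefore remain.

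\begin{center}
\begin{tcolorbox}[width=0.86\textwidth]
\centering
\emph{Where must self-improvement stop, and could another algorithm go further?\\
When does a curriculum improve the actual reward?}
\end{tcolorbox}
\end{center}

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A necessary and sufficient condition for self-improvement.} We define a combinatorial ceiling of a model class and a task. No algorithm exceeds it, even with exploration, negative feedback and a free choice of questions (Proposition~\ref{prop:barrier}). Our main result is that a generate--filter--refit loop attains it (Theorem~\ref{thm:main}). The verifier may accept exponentially many answers, as a proof checker does. The proof rests on a dimension-free stability lemma for sunflowers.
\item \textbf{An account of saturation for maximum likelihood.} For exact-match verifiers, the loop of \citet{liu} either reaches the ceiling or overestimates its own pass@$m$ (Theorem~\ref{thm:exact}). A verifier-free tie-breaking rule excludes the second case, with a number of rounds that is optimal up to a logarithm. Maximizing Shannon entropy does not suffice.
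\item \textbf{The source of large curriculum gains.} In the same setting, a fixed mixture that avoids overconfidence matches every curriculum with polynomial overhead (Theorem~\ref{thm:mixture}). Without that condition, a two-stage curriculum can be exponentially more efficient (Theorem~\ref{thm:separation}). Both statements compare actual rewards.
\end{itemize}
The results count verifier calls, and the ceiling is a worst case over the class. We make no claim about running time.

\section{Related Work}

\paragraph{Theory of self-improvement and coverage.}
\citet{huang} analyze fine-tuning on self-generated answers under a coverage condition, and give a sufficient condition under which deliberate exploration avoids it. \citet{rajaraman} use an adaptive choice of prompts to reduce the cost of coverage to a burn-in term. For linear autoregressive models, \citet{mousavi} show that leaving the support of the base model can require exponentially many reward queries. \citet{le} derives a compounding recursion in terms of the retention rate of fine-tuning. These works give sufficient conditions or particular hard instances. Our ceiling is defined for each class and task, and it separates the instances on which the base model is a barrier from those on which it is not.

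\paragraph{Curricula and diversity.}
\citet{xu} observe that their multitask algorithm implicitly runs a curriculum, at polynomial cost. \citet{huangwen} prove that mixed difficulties induce a curriculum in transformers trained on compositional tasks. Penalizing repeated final answers is an existing practical technique \citep{song}, and so is decoding by agreement between samples \citep{wang}. We use versions of both.

\paragraph{Query learning and bandit feedback.}
Sunflowers are due to \citet{erdos}, and our lower bound is a fractional form of the adversary argument of \citet{angluin}. Query complexity has classical characterizations up to a factor logarithmic in the class size \citep{hegedus,hellerstein}. Related measures govern statistical queries and interactive decision making \citep{szorenyi,brukhim,foster}. The matching algorithms design their queries or fit all the feedback they receive. What is new here is that a loop which does neither attains the sunflower bound. Distribution-free classification with bandit feedback is characterized by the bandit DS dimension \citep{hanneke,hutton}. That dimension is at least the number of possible answers to any one question, minus one, so it cannot reflect transfer from easy questions to hard ones. Our shared seeds are the min-wise coupling of \citet{broder}.

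\section{Problem Setup and Notation}\label{sec:setup}

\paragraph{Problem setup.}
The question space $\cQ$ and the answer space $\cA$ are finite, and no bound depends on their sizes. Questions follow a known distribution $p_0$. The base model $\pi_0(a\mid q)$ is known and has full support. A \emph{verifier} is a map $s:\cQ\times\cA\to\{0,1\}$, with accepted sets $A_s(q)=\{a:s(q,a)=1\}$. The reward of a model under the true verifier $s$ is
\[
V_p(\pi)=\E_{q\sim p}\,\E_{a\sim\pi(\cdot\mid q)}\,s(q,a),\qquad V:=V_{p_0}.
\]
Filtering the base model by $s$ gives $\pi^s(\cdot\mid q)=\pi_0(\cdot\mid q,\,a\in A_s(q))$.

\citet{liu} assume that the filtered version of each iterate lies in a finite class. We require this only of the base model, and only approximately. Models that are not filtered versions of $\pi_0$ play no role in this assumption, so we write the class as
\[
\Pi=\{\pi^f:f\in\cH\},
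\]
where $\cH$ is a set of at least two verifiers, each accepting some answer to every question. For $X\subseteq\cA$, write $|X|=\pi_0(X\mid q)$ when $q$ is clear. Define
\[
J(X,Y)=\frac{|X\triangle Y|}{|X\cup Y|},\qquad d(s,f)=\E_{q\sim p_0}\,J\big(A_s(q),A_f(q)\big).
\]
For nonempty sets, $J$ lies between the total variation distance of the two filtered distributions and twice that distance. A verifier $s$ is \emph{$\eta$-realizable} if $d(s,f)\le\eta$ for some $f\in\cH$. It may accept no answer on some questions.

\paragraph{Benchmark.}
An \emph{$N$-call learner} is any randomized algorithm that knows $p_0,\pi_0,\Pi$, evaluates $s$ at no more than $N$ adaptively chosen pairs $(q,a)$, and outputs an arbitrary model. This includes reinforcement learning with any exploration method and any curriculum. Let
\[
\Opt(N,\eta)=\sup_{N\text{-call learners}}\ \ \min_{s\ \eta\text{-realizable}}\ \E\,V(\text{output}).
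\]

\paragraph{Notation.}
Logarithms are natural unless marked otherwise. Appendix~\ref{app:notation} lists the main symbols.

\section{Iterative Self-Improvement}\label{sec:isi}

We first define the ceiling and then attain it for arbitrary verifiers. The last subsection gives sharper results for maximum likelihood with unique answers.

\subsection{The Sunflower Ceiling}

\begin{definition}
For real $k\ge1$, a \emph{$k$-sunflower} is a distribution over verifiers, together with a \emph{kernel} $K\subseteq\cQ\times\cA$, such that every pair in $K$ is accepted with probability one and every other pair is accepted with probability at most $1/k$. Its \emph{mass} is $p_0\{q:(q,a)\in K\text{ for some }a\}$. The \emph{ceiling} $\cC(k,\eta)$ is the least mass of a $k$-sunflower supported on $\eta$-realizable verifiers.
\end{definition}

The uniform distribution on a classical sunflower with $k$ petals is an example. A point mass is a $k$-sunflower for every $k$, so the ceiling is well defined. It is nondecreasing in $k$ and nonincreasing in $\eta$.

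\begin{proposition}\label{prop:barrier}
If $s$ is drawn from a $k$-sunflower of mass $v$, every $N$-call learner has expected reward at most $v+(N+1)/k$. Hence
\[
\Opt(N,\eta)\le\cC(k,\eta)+\frac{N+1}{k}.
\]
\end{proposition}

\begin{remark}[\textit{Coverage is a special case}]
Suppose that for each $f\in\cH$ we have $|A_f(q)|\ge\beta$ on all but a $\gamma$ fraction of questions. An $\eta$-realizable verifier then has $|A_s(q)|\ge\beta/2$ on all but a $\gamma+2\eta$ fraction. In a $k$-sunflower, $\E|A_s(q)|\le1/k$ on each question that the kernel misses. Markov's inequality gives
\[
\cC(k,\eta)\ge1-\gamma-2\eta-\frac{2}{\beta k},
\]
which recovers the level $1-\gamma$ of \citet{liu}. Proposition~\ref{prop:examples}(i) gives a class with ceiling $1$ and exponentially small coverage.
\end{remark}

\subsection{Multi-Step Self-Improvement with Arbitrary Verifiers}\label{sec:general}

When many answers are correct, the accepted samples of the current model need not resemble those of $\pi^s$. They may all use one shortcut. We give each training question a canonical target by fixing its decoding randomness.

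A \emph{seed} for $q$ is the order $\prec$ in which the answers first appear in an infinite i.i.d.\ sequence from $\pi_0(\cdot\mid q)$. For $z=(q,\prec)$, let $f(z)$ be the first element of $A_f(q)$. With a random seed, $f(z)$ is an ordinary sample from $\pi^f(\cdot\mid q)$. For a distribution $w$ on $\cH$, put $\pi_w(a\mid z)=w\{f:f(z)=a\}$.

\paragraph{The loop.}
Draw $n$ independent questions from $p_0$ with independent seeds, giving $z_1,\dots,z_n$. Let $b_i$ store the earliest accepted answer found for $z_i$. Initially $b_i=\infty$, a symbol placed after all answers. For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{Refit.} Choose $w_t$ to minimize the convex loss
\begin{equation}\label{eq:loss}
\cL_t(w)=\frac1n\sum_{i=1}^n\Big[\sum_{a\succ b_i}\pi_w(a\mid z_i)+\frac12\sum_{a\prec b_i}\pi_w(a\mid z_i)^2\Big].
\end{equation}
\item \emph{Generate.} For each $i$, draw one answer $a_i\sim\pi_{w_t}(\cdot\mid z_i)$.
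\item \emph{Filter.} If $a_i$ is accepted and $a_i\prec b_i$, replace $b_i$ by $a_i$. Otherwise discard $a_i$.
\end{enumerate}
Let $\hat w$ be the checkpoint with the least training loss $\cL_t(w_t)$. The output $\hat\pi$ decodes by agreement. Given $q$, it repeatedly draws a fresh seed and independent $f,g\sim\hat w$, and returns $f(z)$ as soon as $f(z)=g(z)$. It does not use the verifier.

The loss vanishes on an example when the model reproduces the stored answer. Moving to a later answer is charged in full. Looking for an earlier answer, or attempting an unsolved question, is cheap if the attempts are diverse.

\begin{theorem}\label{thm:main}
Let the true verifier be $\eta_\star$-realizable. For all $n,T\ge1$, all $k\ge1$ and all $\eta\in(0,1]$,
\[
\E\,V(\hat\pi)\ \ge\ \cC(k,\eta)-\Gamma\Big(4\eta_\star+\frac4T+\frac{6\log|\Pi|}{n}\Big),
\qquad
\Gamma:=\frac{192\,(k+4/\eta)}{\eta^2}.
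\]
\end{theorem}

The loop is not told $k$, $\eta$ or $\eta_\star$. Substituting parameters into the theorem and Proposition~\ref{prop:barrier} gives the characterization.

\begin{corollary}\label{cor:char}
Fix $N\ge1$ and $\varepsilon,\eta\in(0,1]$. Set $k=(N+1)/\varepsilon$, $T=\lceil14\Gamma/\varepsilon\rceil$ and $n=\lceil T\log|\Pi|\rceil$. On every $(1/T)$-realizable verifier, the loop has expected reward at least $\Opt(N,\eta)-2\varepsilon$. Moreover,
\[
\Opt(N,\eta)-\varepsilon\ \le\ \cC(k,\eta)\ \le\ \Opt(nT,1/T)+\varepsilon .
\]
\end{corollary}

\begin{remark}[\textit{When self-improvement happens}]
Consider a sequence of problems in which $\log|\Pi|$ grows polynomially. Up to an arbitrarily small loss in reward, the following are equivalent:
\begin{enumerate}
\item[(a)] some algorithm guarantees reward $v$ with polynomially many calls and inverse-polynomial tolerance for misspecification;
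\item[(b)] the loop above does so;
\item[(c)] $\cC(k,\eta)\ge v$ for some polynomial $k$ and $1/\eta$.
\end{enumerate}
At this resolution, an additional phase of reinforcement learning cannot raise the guarantee.
\end{remark}

The proof extracts a sunflower from $\hat w$. A set family is a classical sunflower exactly when the intersection of any two distinct members lies in every other member. The next lemma is a robust version of this fact. It applies even if the members differ in size by exponential factors.

\begin{lemma}[Stability of sunflowers]\label{lem:stability}
Let $|\cdot|$ be a probability measure of full support on a finite set. Let $A,A',A''$ be i.i.d.\ random nonempty subsets, and put
\[
c=\E\frac{|A\cap A'|}{|A\cup A'|},\qquad e=\E\frac{|(A'\cap A'')\setminus A|}{|A\cup A'\cup A''|}.
\]
For any $\lambda,\theta\in(0,1/2]$ there are a fixed set $K$ and a random set $P$, determined by $A$ and an independent uniform variable $\xi$, such that $\Pr[a\in P]\le\lambda$ for every $a$ and
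\[
\E\,J(K\cup P,A)\le2\theta+3e\Big(\frac1{\theta^2}+\frac1{\lambda\theta}\Big).
\]
If $c\le\lambda\theta$, one can take $K=\emptyset$.
\end{lemma}

\begin{remark}[\textit{Why the slack $\eta$ is needed}]
Let $x\in\{0,1\}^\ell$. Suppose that question $i\in[\ell]$ accepts a common answer $\circ$ and the bit $x_i$, and that one more question accepts only $x$. Give $\circ$ base probability $1/2$ and each bit base probability $2^{-\ell}$. Under exact realizability, $\ell$ hand-picked calls reveal $x$. Yet any model in the class outputs a bit with probability at most $2^{1-\ell}$, so sampling does not reveal it. The slack removes such clues, which vanish under an exponentially small change of the filtered distribution.
\end{remark}

\subsection{Maximum Likelihood with Exact-Match Verifiers}\label{sec:exact}

Now let each $f\in\cH$ accept a single answer $f(q)$, and call $f$ a \emph{key}. This describes tasks graded by their final answer. Assume that the true verifier is a key $f^\star\in\cH$.

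A \emph{maximum-likelihood loop} is the procedure of \citet{liu} over mixtures of $\Pi$. It starts from any model. In round $t=0,\dots,T$ it draws $n$ fresh questions, samples $m$ answers to each, and keeps the solved questions with their answers. It then lets $\pi_{t+1}$ be a mixture of maximum likelihood on these pairs. The maximizer is usually not unique, because the data say little about unsolved questions.

Let $\alpha_t(q)=\pi_t(f^\star(q)\mid q)$ and $\phi(y)=1-(1-y)^m$. Define the \emph{overconfidence} and the \emph{retention error}
\[
O_t=\E_q\sum_a\pi_t(a\mid q)\,\phi\big(\pi_t(a\mid q)\big)-\E_q\,\phi(\alpha_t),
\qquad
R_t=\E_q\big[\phi(\alpha_t)(1-\alpha_{t+1})\big].
\]
The first term of $O_t$ is the probability that one more sample repeats one of $m$ earlier samples. It is the pass@$m$ of the model when graded against itself, and the second term is its true pass@$m$. The quantity $R_t$ is the probability that a fresh question is solved by $\pi_t$ within $m$ attempts and then missed by $\pi_{t+1}$. Both can be estimated on held-out questions.

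The \emph{diverse rule} chooses, among the maximum-likelihood mixtures, one that maximizes
\[
D(\pi)=\E_q\sum_a\big[1-(1-\pi(a\mid q))^{m+1}\big].
\]
This is the expected number of distinct answers in $m+1$ samples.

\begin{theorem}\label{thm:exact}
Let $k\ge1$, $\eta,\delta\in(0,1)$ and $m\ge2k$.

\noindent\textnormal{(i)} Let $\pi_1,\dots,\pi_{T+1}$ be any mixtures of $\Pi$, however they were trained. If
\begin{equation}\label{eq:u}
u:=\frac2T+\frac1T\sum_{t=1}^T(O_t+2R_t)
\end{equation}
is at most $\eta/4$, then $\max_{1\le t\le T}V(\pi_t)\ge\cC(k,\eta)-\eta/2$.

\noindent\textnormal{(ii)} In every maximum-likelihood loop, with probability at least $1-\delta$, we have $R_t\le\log(T|\Pi|/\delta)/n$ for all $1\le t\le T$.

\noindent\textnormal{(iii)} Under the diverse rule, $O_t\le0$ for all $t\ge1$. Hence the conclusion of \textnormal{(i)} holds with probability at least $1-\delta$ once
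\[
m\ge2k,\qquad T\ge\frac{16}\eta,\qquad n\ge\frac{16\log(T|\Pi|/\delta)}{\eta}.
\]
If accepted pairs are kept across rounds, then on the same event $V(\pi_{T+1})\ge\cC(k,\eta)-\eta$.
\end{theorem}

\begin{remark}[\textit{Two causes of saturation}]
With these budgets, a maximum-likelihood loop can stall in only two ways. It can reach a sunflower, where every algorithm stalls, or it can become overconfident. A larger answer budget $m$ overcomes sunflowers with more petals. More questions and rounds overcome sunflowers that are only approximate.
\end{remark}

\begin{proposition}\label{prop:examples}
For each $\ell\ge2$ there are exact-match problems with uniform base model and $\log|\Pi|=O(\ell)$ that have the following properties.

\noindent\textnormal{(i)} \emph{Many rounds are necessary.} The base model has reward at most $2^{-\ell}$, and $\cC(3,\eta)=1$ for $\eta<1/(2\ell)$. Any learner that makes its calls in $T$ batches of size $B$ has, for some key, expected reward at most $(T(\log_2B+3)+1)/\ell$.

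\noindent\textnormal{(ii)} \emph{Entropy does not suffice.} We have $\cC(4,\eta)=1$ for $\eta<1/(4\ell)$. Start a maximum-likelihood loop from the base model and break ties by maximizing the average Shannon entropy of the answer. For some key, its expected reward after $B$ calls is at most $(B+1)2^{-\ell/2}$.
\end{proposition}

By part (i), the $O(1/\eta)$ rounds in Theorem~\ref{thm:exact} are optimal up to a logarithmic factor when batches have polynomial size.

\section{Easy-to-Hard Curricula for Self-Improvement}\label{sec:e2h}

\subsection{Curricula and the Fixed-Mixture Baseline}

Let $p_1,\dots,p_L$ be tasks, and let $p_0$ be their uniform mixture. The \emph{baseline} draws from $p_0$ in every round. The \emph{easy-to-hard} schedule draws from $p_{t+1}$ in round $t$. More generally, a \emph{curriculum learner with budget $N$} draws at most $N$ questions, each from an adaptively chosen task, and makes at most $N$ calls on those questions.

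For arbitrary verifiers, Corollary~\ref{cor:char} already shows that the loop of Section~\ref{sec:general}, run on $p_0$, matches any curriculum that tolerates misspecification. We now compare schedules for maximum likelihood in the setting of Section~\ref{sec:exact}. No such tolerance is required here.

\subsection{Main Results}

\begin{theorem}\label{thm:mixture}
Suppose that a curriculum learner with budget $N$ has expected reward at least $v$ on $p_0$ for every key. Then, with probability at least $1-\delta$, any baseline maximum-likelihood loop satisfies
\[
\max_{1\le t\le T}V(\pi_t)\ \ge\ v-\frac{N+1}{m}-2(NL+2)\Big(\frac1T\sum_{t=1}^TO_t+\frac2T+\frac{2\log(T|\Pi|/\delta)}{n}\Big).
\]
\end{theorem}

Polynomial budgets make every error term small except the overconfidence. That term cannot be removed. Consider the \emph{nearest rule}, which chooses the maximum-likelihood weights $w_{t+1}$ minimizing $\mathrm{KL}(w_{t+1}\|w_t)$. It conditions $w_t$ on the accepted pairs, and so models fine-tuning that changes the model as little as possible.

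\begin{theorem}\label{thm:separation}
For each $\varepsilon\in(0,1/4]$ there is $c>0$ such that, for all large even $\ell$, there are two tasks, a class of $4^\ell$ keys and initial weights $w_0$ for which the nearest rule behaves as follows.

\noindent\textnormal{(i)} For every key, two easy-to-hard rounds with $m=1$ and $n=\lceil(\ell/\varepsilon)\log(2\ell/\varepsilon)\rceil$ reach reward $1$ on both tasks with probability at least $1-\varepsilon$.

\noindent\textnormal{(ii)} For every key in a set of $w_0$-measure at least $1-2\varepsilon$, the baseline fails for all choices of $n,m,T$. If it makes $B$ calls in total, then with probability at least $1-(B+1)e^{-c\ell}$ every checkpoint has $V_{p_2}\le3\varepsilon$.
\end{theorem}

\begin{remark}[\textit{What the curriculum prevents}]
In this construction, the first hard questions to be solved are those on which a shortcut happens to be right. The baseline concludes that the shortcut is always right before it has learned the required skill from the easy task. It then stops proposing anything else. The curriculum postpones hard questions until their accepted answers are representative. By Theorems~\ref{thm:exact}(iii) and~\ref{thm:mixture}, the diverse rule matches the curriculum on the same mixture with a polynomial budget.
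\end{remark}

\section{Conclusion}

The worst-case limit of self-improvement is the least kernel mass of a sunflower near the model class. Up to polynomial factors, it is also the limit of every other use of the verifier that tolerates slight misspecification. For unique answers, overconfidence accounts for both premature saturation and superpolynomial gains from scheduling a polynomial number of tasks.

Several limitations remain. The loops optimize over mixtures of a finite class, which may be computationally hard. A class that contains many unrelated hard families has a low ceiling, so $\Pi$ should be read as the set of possibilities that pre-training leaves open. We have not shown that the polynomial in Theorem~\ref{thm:main} is optimal, and we report no experiments. Measuring $O_t$ and $R_t$ along real training runs would be a direct test of the theory.

\appendix
\section*{Appendix: Proofs}

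\section{Notation Summary}\label{app:notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\cH,\ \Pi$ & candidate verifiers and their filtered base models\\
$A_s(q),\ |X|$ & accepted set; base-model probability of a set of answers\\
$J,\ d$ & distance between answer sets; its average over questions\\
$\cC(k,\eta)$ & least mass of a $k$-sunflower of $\eta$-realizable verifiers\\
$n,\ m,\ T$ & question, answer and round budgets\\
$z=(q,\prec),\ f(z)$ & seeded question; first answer accepted by $f$\\
$O_t,\ R_t$ & overconfidence and retention error\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:isi}}

\subsection{Proof of Proposition~\ref{prop:barrier}}

\begin{proof}
Run the learner against the verifier that accepts exactly the kernel $K$. The calls and the output of this run are independent of $s$. Each call outside $K$ is accepted by $s$ with probability at most $1/k$. So, with probability at least $1-N/k$, the run against $s$ with the same random bits is identical. On a question that the kernel misses, the output of the first run has expected reward at most $1/k$ under $s$. Its total expected reward is therefore at most $v+1/k$. Adding $N/k$ proves the first claim. The second follows because a minimum over $s$ is at most an average.
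\end{proof}

We will twice use the following observation.

\begin{lemma}\label{lem:condition}
Let $F\in\cH$ and a verifier $\tilde s$ be jointly random, with $\E\,d(\tilde s,F)\le\eta/2$ for some $\eta>0$. If the law of $\tilde s$ is a $2k$-sunflower of mass $v$, then $\cC(k,\eta)\le v$.
\end{lemma}

\begin{proof}
The event $d(\tilde s,F)\le\eta$ has probability at least $1/2$. Conditioning on it preserves the kernel and at most doubles every other acceptance probability.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stability}}

\begin{proof}
We rank the sets by size. With $\xi$ uniform on $(0,1)$, let
\[
U=\Pr\big[|A'|<|A|\ \big|\ A\big]+\xi\,\Pr\big[|A'|=|A|\ \big|\ A\big].
\]
Then $U$ is uniform on $(0,1)$. Let $(A',U')$ and $(A'',U'')$ be independent copies of $(A,U)$. Note that $U'\le U$ implies $|A'|\le|A|$.

For each point $a$, the function $h_a(r)=\Pr[a\in A,\ U\le r]$ is continuous and nondecreasing, and $h_a(0)=0$. Define
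\[
P=\{a\in A:h_a(U)\le\lambda\}.
\]
Thus each point is kept only by the smallest sets that contain it. If $r_a$ is the largest $r\in[0,1]$ with $h_a(r)\le\lambda$, then $\Pr[a\in P]=h_a(r_a)\le\lambda$. Also,
\begin{equation}\label{eq:removed}
a\in A\setminus P\quad\Longrightarrow\quad\Pr[a\in A',\ U'\le U\mid A,U]>\lambda .
\end{equation}
We use throughout that $J(X,A)\le\min\{1,\,|X\triangle A|/|A|\}$.

\emph{Case $c\le\lambda\theta$.} Take $K=\emptyset$. On $U'\le U$ we have $|A\cup A'|\le2|A|$. Summing \eqref{eq:removed} over $a\in A\setminus P$, with each point weighted by its measure, gives
\[
c\ \ge\ \E\Big[\one_{U'\le U}\frac{|(A\setminus P)\cap A'|}{2|A|}\Big]\ \ge\ \frac\lambda2\,\E\frac{|A\setminus P|}{|A|}.
\]
Hence $\E J(P,A)\le2c/\lambda\le2\theta$.

\emph{Case $c>\lambda\theta$.} Take the majority vote of the smallest $2\theta$ fraction of the sets:
\[
K=\{a:h_a(2\theta)\ge\theta\}.
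\]
The set $(K\cup P)\triangle A$ is the union of $K\setminus A$ and $W:=A\setminus(K\cup P)$. We bound both on the event $U>2\theta$.

If $U',U''\le2\theta<U$, then $|A\cup A'\cup A''|\le3|A|$. For each $a\in K$, the event that $a\in A'\cap A''$ and $U',U''\le2\theta$ has probability at least $\theta^2$. Therefore
\[
e\ \ge\ \frac{\theta^2}{3}\,\E\Big[\one_{U>2\theta}\frac{|K\setminus A|}{|A|}\Big].
\]
By symmetry we also have $e=\E\big[|(A\cap A')\setminus A''|/|A\cup A'\cup A''|\big]$. Let $a\in W$. Then \eqref{eq:removed} applies, and $a\notin K$ gives
\[
\Pr[a\notin A'',\ U''\le2\theta]=2\theta-h_a(2\theta)>\theta .
\]
On the event $U'\le U$ and $U''\le2\theta<U$, the union again has measure at most $3|A|$. By independence,
\[
e\ \ge\ \frac{\lambda\theta}{3}\,\E\Big[\one_{U>2\theta}\frac{|W|}{|A|}\Big].
\]
The event $U\le2\theta$ contributes at most $2\theta$ to $\E J(K\cup P,A)$. Adding the three contributions proves the lemma.
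\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $s$ be the true verifier. Say that $(f,g,h)\in\cH^3$ has a \emph{conflict} at $z=(q,\prec)$ if $g(z)=h(z)$ and this common answer is either rejected by $s$ or strictly earlier than $f(z)$. Let $\Delta_q(w)$ be the probability of a conflict for a random seed and independent $f,g,h\sim w$, and put $\Delta(w)=\E_q\Delta_q(w)$. We show that the training loss is small, that conflicts are then rare, and that rare conflicts yield a sunflower.

\medskip\noindent\emph{Step 1: the training loss.}
Choose $f^\star\in\cH$ with $d(s,f^\star)\le\eta_\star$. Let $a_i^\star$ be the first element of $A_s(q_i)$, or $\infty$ if this set is empty. We have $f^\star(z_i)\ne a_i^\star$ exactly when the first element of $A_s(q_i)\cup A_{f^\star}(q_i)$ lies in the symmetric difference. Hence
\[
\Pr[f^\star(z_i)\ne a_i^\star]=d(s,f^\star)\le\eta_\star .
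\]
Write $\pi_{t,i}=\pi_{w_t}(\cdot\mid z_i)$, and let $b_{t,i}$ be the stored answer at the start of round $t$. The derivative of $\cL_t$ at its minimizer, in the direction of the point mass at $f^\star$, is nonnegative. This gives the second inequality in
\begin{align*}
\cL_t(w_t)&\le\frac1n\sum_i\Big[\sum_{a\succ b_{t,i}}\pi_{t,i}(a)+\sum_{a\prec b_{t,i}}\pi_{t,i}(a)^2\Big]\\
&\le\frac1n\sum_i\Big[\one\{f^\star(z_i)\succ b_{t,i}\}+\one\{f^\star(z_i)\prec b_{t,i}\}\,\pi_{t,i}(f^\star(z_i))\Big].
\end{align*}
Each bracket in the last line is at most $1$.

Suppose that $f^\star(z_i)=a_i^\star$. A stored answer is never earlier than $a_i^\star$, so the bracket equals $\one\{b_{t,i}\ne a_i^\star\}\,\pi_{t,i}(a_i^\star)$. This is the conditional probability that $a_i^\star$ is first stored in round $t$. That happens at most once for each $i$, so these terms sum over $t$ to at most $1$ in expectation. Averaging over $i$ and $t$,
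\begin{equation}\label{eq:train}
\E\min_t\cL_t(w_t)\le\eta_\star+\frac1T .
\end{equation}

\medskip\noindent\emph{Step 2: conflicts are rare.}
Fix $t$ and $i$. Abbreviate $\pi=\pi_{t,i}$, $b=b_{t,i}$ and $r=\sum_{a\succ b}\pi(a)$. Split the conflicts at $z_i$ according to the common answer $a=g(z_i)=h(z_i)$.
\begin{itemize}
\item The case $a\prec b$ has probability at most $\sum_{a\prec b}\pi(a)^2$.
\item The case $a\succ b$ has probability at most $r^2$.
\item If $a=b$, the answer is accepted, so a conflict requires $f(z_i)\succ b$. This has probability $\pi(b)^2r$.
\end{itemize}
Since $r+\pi(b)^2\le1$, the total is at most $r+\sum_{a\prec b}\pi(a)^2$. The average conflict probability of $w_t$ on $z_1,\dots,z_n$ is therefore at most $2\cL_t(w_t)$.

For a fixed triple, let $\rho$ be its conflict probability on a fresh $z$, and let $\hat\rho$ be its conflict frequency on $z_1,\dots,z_n$. The variable $n\hat\rho$ is binomial, so
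\[
\E\exp\Big(\frac n2(\rho-2\hat\rho)\Big)=\exp(n\rho/2)\,\big(1-(1-\exp(-1))\rho\big)^n\le1 .
\]
Let $M$ be the maximum of $\rho-2\hat\rho$ over all $|\Pi|^3$ triples. By Jensen's inequality, $\E M\le6\log|\Pi|/n$. Average the inequality $\rho\le2\hat\rho+M$ over triples drawn from $\hat w$, and apply \eqref{eq:train}. This gives
\begin{equation}\label{eq:conflict}
\E\,\Delta(\hat w)\le4\eta_\star+\frac4T+\frac{6\log|\Pi|}{n}.
\end{equation}

\medskip\noindent\emph{Step 3: extracting a sunflower.}
Fix $\hat w$ and write $\Delta=\Delta(\hat w)$. We claim that
\begin{equation}\label{eq:claim}
V(\hat\pi)\ge\cC(k,\eta)-\Gamma\Delta .
\end{equation}
This is trivial if $\Gamma\Delta>1$, so assume that $\Gamma\Delta\le1$.

Put $\lambda=1/(2k)$ and $\theta=\eta/8$. Draw $F\sim\hat w$ and an independent uniform $\xi$. For each $q$, apply Lemma~\ref{lem:stability} to $A_F(q)$ with the measure $\pi_0(\cdot\mid q)$. Call the resulting objects $c_q,e_q,K_q,P_q$.

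The first element of a union of sets is distributed as $\pi_0$ conditioned on that union. Hence, for a random seed and independent $f,g,h\sim\hat w$,
\[
c_q=\Pr[g(z)=h(z)],\qquad e_q=\Pr[g(z)=h(z)\prec f(z)]\le\Delta_q(\hat w).
\]
Let $\tilde s$ be the random verifier with accepted sets $K_q\cup P_q$. Its law is a $2k$-sunflower with kernel $\{(q,a):a\in K_q\}$. By Lemma~\ref{lem:stability},
\[
\E\,d(\tilde s,F)\le\frac\eta4+3\Delta\Big(\frac{64}{\eta^2}+\frac{16k}{\eta}\Big)=\frac\eta4+\frac\eta4\,\Gamma\Delta\le\frac\eta2 .
\]
The set $K_q$ is empty unless $c_q>\lambda\theta$. Lemma~\ref{lem:condition} therefore gives
\[
p_0\{q:c_q>\lambda\theta\}\ge\cC(k,\eta).
\]
An agreement on a rejected answer is a conflict, so the decoder errs on $q$ with probability at most $\Delta_q(\hat w)/c_q$. It follows that
\[
V(\hat\pi)\ \ge\ p_0\{q:c_q>\lambda\theta\}-\frac{\Delta}{\lambda\theta}\ \ge\ \cC(k,\eta)-\frac{16k}{\eta}\Delta ,
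\]
which implies \eqref{eq:claim}. Taking expectations and using \eqref{eq:conflict} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{lemma}\label{lem:exact}
Let $\pi_1,\dots,\pi_{T+1}$ be mixtures of keys, and define $u$ by \eqref{eq:u}. There are an index $1\le t\le T$, a random key $F\in\cH$ and a random verifier $\tilde s$ such that the law of $\tilde s$ is an $m$-sunflower of mass at most $V(\pi_t)+2u$, and
\[
\E\,p_0\{q:A_{\tilde s}(q)\ne A_F(q)\}\le2u .
\]
\end{lemma}

\begin{proof}
Define the nonnegative quantities
\[
X_t=\E_q\big[(1-\alpha_t)\phi(\alpha_t)\big],\qquad
Y_t=\E_q\sum_{a\ne f^\star(q)}\pi_t(a\mid q)\,\phi\big(\pi_t(a\mid q)\big).
\]
Then $O_t=Y_t-X_t$. The function $\Phi(y)=\int_0^y\phi$ is convex and maps $[0,1]$ into $[0,1]$. By convexity,
\[
X_t-R_t=\E_q\big[\phi(\alpha_t)(\alpha_{t+1}-\alpha_t)\big]\le\E_q\Phi(\alpha_{t+1})-\E_q\Phi(\alpha_t).
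\]
Summing gives $\sum_tX_t\le1+\sum_tR_t$. Since $X_t+Y_t=2X_t+O_t$, some $t$ satisfies $X_t+Y_t\le u$. Fix this $t$.

Let $Q_0=\{q:\alpha_t(q)>1/m\}$, and draw $F$ from the mixing weights of $\pi_t$. On $Q_0$, let $\tilde s$ accept only $f^\star(q)$. Outside $Q_0$, let it accept only $F(q)$ if $\pi_t(F(q)\mid q)\le1/m$, and nothing otherwise. This is an $m$-sunflower of mass $p_0(Q_0)$.

For $y>1/m$ we have $\phi(y)\ge1/2$. So the probability that $q\in Q_0$ and $F(q)\ne f^\star(q)$ is
\[
\E_q[\one_{Q_0}(1-\alpha_t)]\le2X_t .
\]
In particular, $p_0(Q_0)\le V(\pi_t)+2u$. Outside $Q_0$, every answer of probability above $1/m$ is wrong. The probability that $q\notin Q_0$ and $F(q)$ is such an answer is thus at most $2Y_t$. These are the only two ways in which $\tilde s$ can differ from $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) Take $t,F,\tilde s$ from Lemma~\ref{lem:exact}. Since $J\le1$, we have $\E\,d(\tilde s,F)\le2u\le\eta/2$. Since $m\ge2k$, Lemma~\ref{lem:condition} gives $\cC(k,\eta)\le V(\pi_t)+\eta/2$.

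(ii) The key $f^\star$ has likelihood one on the accepted pairs. Every maximum-likelihood mixture is therefore supported on keys that agree with all of them. Condition on $\pi_t$ and put
\[
r_t(f)=\E_q\big[\phi(\alpha_t)\,\one\{f(q)\ne f^\star(q)\}\big].
\]
A key $f$ agrees with all accepted pairs of round $t$ with probability $(1-r_t(f))^n$. By a union bound over $f$ and $t$, with probability at least $1-\delta$ every such key has $r_t(f)\le\log(T|\Pi|/\delta)/n$. Finally, $R_t$ is the average of $r_t(f)$ under the weights of $\pi_{t+1}$.

(iii) The maximum-likelihood mixtures form a convex set that contains $f^\star$. The derivative of $D$ at $\pi_t$ in the direction of $f^\star$ is
\[
(m+1)\,\E_q\Big[(1-\alpha_t)^m-\sum_a\pi_t(a\mid q)\big(1-\pi_t(a\mid q)\big)^m\Big]=(m+1)\,O_t .
\]
It is nonpositive at a maximizer. With the stated budgets, (ii) then gives $u\le\eta/8+\eta/8$, so (i) applies.

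If accepted pairs are kept across rounds, these arguments are unchanged. In addition, $\pi_{T+1}$ is supported on keys that agree with the accepted pairs of round $t$, for every $t$. Since $y\le\phi(y)$,
\[
V(\pi_t)-V(\pi_{T+1})\le\E_q[\alpha_t(1-\alpha_{T+1})]\le\E_q[\phi(\alpha_t)(1-\alpha_{T+1})]\le\eta/16 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
Under a uniform base model, a set that differs from a singleton is at distance $J\ge1/2$ from it. So if every question has probability greater than $2\eta$, the only $\eta$-realizable verifiers are the keys themselves. This holds in both constructions.

(i) Let $p_0$ be uniform on $[\ell]$, and let $\cA$ consist of the binary strings of length at most $\ell$. The key indexed by $x\in\{0,1\}^\ell$ answers question $j$ with the prefix $x_{\le j}$. The base reward is at most $2^{-\ell}$.

Consider a $3$-sunflower of keys in which $x_{\le j-1}$ is constant. One of its two extensions has probability at least $1/2$. That extension lies in the kernel, so $x_{\le j}$ is constant. By induction, the mass is $1$.

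For the lower bound, draw $x$ uniformly and fix the learner's random bits. Let $j_0=0$. Let $j_t$ be the least $j\ge j_{t-1}$ such that either $j=\ell$ or no string submitted in batch $t$ begins with $x_{\le j}$. By induction, $j_t$ is a stopping time for the bits of $x$, and $x_{\le j_t}$ determines all responses through batch $t$. Given this prefix, the remaining bits are uniform. For each integer $r\ge0$, a union bound gives $\Pr[j_t-j_{t-1}>r]\le B2^{-r}$. Hence
\[
\E[j_t-j_{t-1}]\le\sum_{r\ge0}\min\{1,B2^{-r}\}\le\log_2B+3 .
\]
The output solves a question $j>j_T$ with conditional probability at most $2^{-(j-j_T)}$. Its expected reward is therefore at most $(\E j_T+1)/\ell$.

(ii) Take questions $1,\dots,\ell$, each of probability $1/(2\ell)$, and a question $\star$ of probability $1/2$. For $x\in\{0,1\}^\ell$, let $f_x(i)=x_i$ and $f_x(\star)=x$. Add one key $f_\circ$ that answers every question with a new symbol $\circ$.

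In a $4$-sunflower of keys, each question $i$ has an answer of probability at least $1/3$, which must lie in the kernel. These answers determine the key. So the sunflower is a point mass, and its mass is $1$.

A mixture with weight $\beta$ on $f_\circ$ has average entropy at most
\[
-\beta\log\beta-(1-\beta)\log(1-\beta)+(1-\beta)\frac{\ell+1}{2}\log2 ,
\]
with equality when the remaining weight is uniform. With no accepted data, the maximizer therefore has $\beta=1/(1+2^{(\ell+1)/2})\le2^{-\ell/2}$. The base model also outputs $\circ$ with probability at most $2^{-\ell/2}$. If $f^\star=f_\circ$, some call succeeds with probability at most $B2^{-\ell/2}$. Otherwise the final reward is at most $2^{-\ell/2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:e2h}}

\subsection{Proof of Theorem~\ref{thm:mixture}}

\begin{proof}
Fix the trajectory of the baseline and take $t,F,\tilde s$ from Lemma~\ref{lem:exact}. Let $Z$ be the set of questions on which $F$ and $\tilde s$ differ, so that $\E\,p_0(Z)\le2u$.

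Run the curriculum learner against $F$ and against $\tilde s$ with the same randomness. The runs coincide unless a question in $Z$ is drawn. Since $p_i\le Lp_0$ for every $i$, this happens with probability at most $NL\,p_0(Z)$. The rewards of a fixed output under the two verifiers differ by at most $p_0(Z)$. The learner's expected reward against $\tilde s$ is thus at least $v-2(NL+1)u$.

By Proposition~\ref{prop:barrier}, the same reward is at most $V(\pi_t)+2u+(N+1)/m$. Therefore
\[
V(\pi_t)\ge v-\frac{N+1}{m}-2(NL+2)u .
\]
Bounding the retention errors in $u$ by Theorem~\ref{thm:exact}(ii), which holds for every $m$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separation}}

\begin{proof}
Each task is uniform on its own set of $\ell$ questions. Keys are indexed by $(x,y)\in\{0,1\}^\ell\times\{0,1\}^\ell$. Easy question $i$ has answer $x_i$. Hard question $j$ has answer $\circ$ if $y_j=0$, and answer $x$ if $y_j=1$.

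Under $w_0$, the string $x$ is uniform and independent of $y$. With probability $\varepsilon$ we set $y=0$, so that the shortcut $\circ$ is always right. Otherwise the bits of $y$ are independent, and each is zero with probability $\varepsilon$. After conditioning on any accepted pairs, an unsolved hard question still receives the answer $\circ$ with probability at least $\varepsilon$.

(i) In round $0$, each draw solves a given easy question with probability $1/(2\ell)\ge\varepsilon/\ell$. If all easy questions are solved, $x$ is determined. In round $1$, the two possible answers to a hard question then have probabilities $(1-\varepsilon)^2$ and $1-(1-\varepsilon)^2$, both at least $\varepsilon$. So each draw solves a given hard question with probability at least $\varepsilon/\ell$. All $2\ell$ questions are solved except with probability $2\ell\exp(-n\varepsilon/\ell)\le\varepsilon$. Conditioning then leaves only the true key.

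(ii) Fix a key for which $y$ has between $\varepsilon\ell/2$ and $2\varepsilon\ell$ zeros. For large $\ell$, such keys have $w_0$-measure at least $1-2\varepsilon$.

Suppose that the accepted data consist of $i$ distinct easy questions and $z$ distinct hard questions, all of the latter with answer $\circ$. Then $x$ and $y$ are still independent under the current weights. The true $x$ has probability $2^{-(\ell-i)}$, and the event $y\ne0$ has probability at most $\varepsilon^z/\varepsilon$. So the model outputs the true $x$ on any hard question with probability at most
\begin{equation}\label{eq:lock}
\min\{2^{-(\ell-i)},\ \varepsilon^{z-1}\}.
\end{equation}

Consider the first $\ell/2$ questions drawn by the baseline, extending the run if it is shorter. While fewer than $\varepsilon\ell/4$ zeros of $y$ have been found, the next draw is an unfound zero with conditional probability at least $\varepsilon/8$. It is then solved with probability at least $\varepsilon$. Let $G$ be the event that these draws find at least $z_0=\varepsilon^2\ell/32$ zeros. Comparing with a binomial variable of mean $2z_0$ and applying the Chernoff bound gives
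\[
\Pr[G]\ge1-\exp(-\varepsilon^2\ell/128).
\]

Put $\tau=\max\{2^{-\ell/2},\varepsilon^{z_0-1}\}$. Call a checkpoint \emph{stuck} if it outputs the true $x$ with probability at most $\tau$ on every hard question. On $G$, every checkpoint formed before $x$ is first accepted is stuck. Indeed, if at most $\ell/2$ questions precede it, the first term of \eqref{eq:lock} is at most $\tau$. Otherwise the second term is.

The probability that a stuck checkpoint ever generates $x$ on a hard question is at most $B\tau$. So all checkpoints are stuck with probability at least $1-\exp(-\varepsilon^2\ell/128)-B\tau$. A stuck checkpoint has $V_{p_2}\le2\varepsilon+\tau$. Take $c=\varepsilon^2/128$. For large $\ell$ we have $\tau\le\min\{\varepsilon,e^{-c\ell}\}$, and the claim follows.
\end{proof}

\end{document}
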